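# On the volume of a polytope cut out by $p$ arbitrary half spaces in $\mathbb R^N$: a factor $e^{o(p-N)}$ in deterministic polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm which finds the volume of any bounded intersection of $p$ rational half spaces in $\mathbb R^N$ within a factor $e^{\varepsilon(p-N)}$. Its running time is $f(\varepsilon)$ times a polynomial whose degree does not depend on $\varepsilon$, where $f$ is computable but very large. Hence a factor $e^{o(p-N)}$ is reached in polynomial time. For linear images of such polytopes the factor is $e^{o(p)}$. In particular, for fixed margin $k\ge0$, the truncated logarithm of the Gardner volume is computed up to $o(N)$ for every family of $O(N)$ binary patterns. The proof combines convexity with a method for evaluating Gaussian averages which assumes only a bound on the norms of the matrices involved.

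### Sur le volume d'un polytope défini par $p$ demi-espaces arbitraires de $\mathbb R^N$

**Résumé.** Nous calculons, de façon déterministe et en temps polynomial, le volume de toute intersection bornée de $p$ demi-espaces rationnels de $\mathbb R^N$ à un facteur $e^{o(p-N)}$ près, et celui de ses images linéaires à un facteur $e^{o(p)}$ près. Pour une marge $k\ge0$ fixée, on obtient ainsi le logarithme tronqué du volume de Gardner à $o(N)$ près, pour toute famille de $O(N)$ motifs binaires.

## 1. Introduction

Let $\xi^{(1)},\dots,\xi^{(p)}\in\{-1,1\}^N$. Denote by $\Theta_{N,p}(k)$ the fraction of the unit sphere of $\mathbb R^N$ which lies in all the half spaces $(\xi^{(\mu)},x)\ge k$. This quantity measures the set of couplings with which a neuron stores the given patterns. For independent uniform patterns and $p/N\to\alpha$, Gardner [13] predicted its exponential rate. Shcherbina and Tirozzi [21] proved her formula for the truncated logarithm $\log_{(MN)}\Theta=\log\max\{\Theta,e^{-MN}\}$.

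The authors of [21] attribute the solvability of the model to convexity, and their decay of correlations holds for general convex Hamiltonians. Their evaluation of the volume, however, uses the independence of the patterns. We ask whether convexity is enough to evaluate the volume, with the same precision, for *every* family of half spaces. Since the answer now depends on the whole family, the natural substitute for a formula is a deterministic polynomial time algorithm.

With randomness, volumes can be approximated efficiently [10]. Without it, no polynomial time algorithm which sees the body only through an oracle reaches even a factor $C^N$ [2]. For explicit polytopes, Barvinok and Rudelson [4] obtained a factor $\gamma^{p-N}$ with an absolute constant $\gamma>1$. The recent work [23] treats large numbers of inequalities, and obtains for instance a factor $2^{O(N)}$ in quasi-polynomial time when $p=N^2$. Sharper deterministic results concern special families (see [3,16] and the references there).

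We replace the constant of Barvinok and Rudelson by $1+o(1)$.

**THEOREM 1.1.—** *There are an absolute constant $C$, a computable function $f$ and a deterministic algorithm with the following properties. The input is a rational $\varepsilon>0$ and $p$ rational half spaces whose intersection $K\subset\mathbb R^N$ is bounded and has nonempty interior. In time $f(\varepsilon)\cdot(\text{input length})^C$ the algorithm finds*

(a) *a number $v$ with $|v-\log\operatorname{vol}_NK|\le\varepsilon(p-N)$;*

(b) *if a rational linear map $\pi$ of $\mathbb R^N$ onto $\mathbb R^d$ is also given, a number $v$ with $|v-\log\operatorname{vol}_d\pi K|\le\varepsilon p$.*

*Consequently, in polynomial time one obtains both estimates with $\varepsilon$ tending to $0$ as the input length grows.*

The last assertion follows by running the algorithm for $\varepsilon=1/2,1/4,\dots$ during $(\text{input length})^{C+1}$ steps and keeping the last answer.

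Part (a) gives the volume of an $r\times r'$ transportation polytope, with arbitrary positive rational margins, within $e^{o(r+r')}$ instead of the $e^{O(r+r')}$ of [4]. Part (b) gives the volume of a convex hull of $O(d)$ points in $\mathbb R^d$, or of a zonotope with $O(d)$ generators, within $e^{o(d)}$. It also answers the question above.

**THEOREM 1.2.—** *Fix $\alpha,M>0$ and a rational $k\ge0$. There is a deterministic polynomial time algorithm which, given any $p\le\alpha N$ patterns in $\{-1,1\}^N$, computes $N^{-1}\log_{(MN)}\Theta_{N,p}(k)$ with an error tending to $0$ as $N\to\infty$, uniformly in the patterns.*

We remark that $f$ is very large and we do not estimate it. The theorems give no fully polynomial approximation scheme, and no error $o(N)$ for general $p\gg N$. For the permanent, deterministic factors $(1+\varepsilon)^n$ and $e^{o(n)}$ were obtained recently in [9] and [17].

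## 2. Method and results

We first write the logarithm of the volume as a maximal entropy, and then as the value of a convex stochastic control problem, following Föllmer and Boué–Dupuis [8,18]. When the polytope is normalized at its analytic center, this problem needs only a bounded number of time steps. It is solved to the required precision by a bounded number of gradient steps in a space of random vectors.

As in [21], the hard walls must be replaced by soft ones, and the Brunn–Minkowski theorem is used to return to hard walls. For arbitrary half spaces there is an additional difficulty: relaxing a single constraint can change the volume exponentially. We therefore keep the constraints hard for the mean of the random point and soften them only for its fluctuation.

To reach the scale $p-N$ we use a cavity argument. All but $O(p-N)$ of the slack variables feel a weak cavity field, and their fluctuations can be replaced one by one by Gaussian ones. The underlying comparison with independent exponential variables is that of [3,4].

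It remains to compute the Gaussian averages produced by the gradient steps. We expand them in sums indexed by graphs. A graph with $r$ vertices gives a sum of $n^r$ terms, and $r$ depends on $\varepsilon$, so direct summation is too slow. The main observation is that a graph without bridges can always be simplified. Either it has a vertex of degree two, which is removed by a matrix product, or it has an edge on which the small matrix entries are negligible. The large entries form a bounded number of weighted permutations, along which that edge can be contracted.

Graph expansions are standard in the study of message passing with random or delocalized matrices [5,14,22]. Elimination of vertices of degree two, together with smallness estimates for the remaining graphs, appears for example in [24]. The basic norm bound is due to Mingo and Speicher [20]. The contraction step is what allows us to dispense with randomness and delocalization.

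We state the outcome in a general form, which does not involve convexity. Let $g_1,\dots,g_t$ be independent standard Gaussian vectors in $\mathbb R^n$. A *circuit of size $t$* is a sequence $Z_1,\dots,Z_t$ of random vectors in $\mathbb R^n$, each of which is one of the following:

- one of the $g_l$, or a rational constant vector of norm at most $t\sqrt n$;
- the sum of two earlier terms, or an earlier term multiplied by a rational matrix of operator norm at most $t$;
- the coordinatewise positive part of an earlier term;
- the conditional expectation of an earlier term given $g_1,\dots,g_l$, for some $l\ge0$;
- $\mathcal R(EZ)$, where $Z$ is an earlier term and $\mathcal R$ is a 1-Lipschitz map with $|\mathcal R(0)|\le t\sqrt n$, which a subroutine evaluates to any prescribed accuracy.

**THEOREM 2.1.—** *Given a circuit of size $t$ and $\delta>0$, one can deterministically compute all the vectors $EZ_j$ within $\delta\sqrt n$ and all the numbers $E(Z_j,Z_{j'})$ within $\delta n$. This takes $f(t,\delta)\,n^3$ arithmetic operations and $f(t,\delta)$ subroutine calls, where $f$ is computable. All numbers used have bit length at most $f(t,\delta)$ times a fixed polynomial of the input length.*

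Below, $C$ denotes absolute constants, inequalities between vectors are coordinatewise, and $x_-=(-x)_+$. We write $h$ for differential entropy and $H$ for Shannon entropy. A quantity is called *bounded* if it is at most a computable function of the fixed parameters (such as $t,\delta$), independently of the dimension and the data.

## 3. Proof of Theorem 2.1

### Sums over graphs

A *labelled graph* $\Gamma$ is a connected multigraph, with loops allowed, which has a root $o$ and carries the following data. Each vertex $v$ has a weight $w_v\in[-1,1]^n$. Each edge $e=(u,v)$ has an $n\times n$ matrix $A_e$ of norm at most 1, which is transposed when the edge is reversed. For a map $\tau$ from the vertices to $\{1,\dots,n\}$ put
$$\Gamma(\tau)=\prod_v w_v(\tau_v)\prod_{e=(u,v)}A_e(\tau_u,\tau_v),\qquad \operatorname{val}_i\Gamma=\sum_{\tau:\ \tau_o=i}\Gamma(\tau).$$

The first lemma is a rooted form of the bound of [20]. We include the short proof.

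**LEMMA 3.1.—** *If $\Gamma$ has no bridge, then $|\operatorname{val}_i\Gamma|\le1$ for all $i$.*

*Proof.* Replace each vertex $v$ by a cycle of $\deg v+3$ vertices whose edges carry the identity. Attach the old edge ends to distinct vertices of this cycle, and put the weight $w_v$ on one of its vertices and weight one on the others. The value is unchanged. The new graph has no bridge and has degrees at most 3, so it has no cut vertex.

Take adjacent vertices $o',o''$ on the cycle of the root. By the $st$-numbering theorem [19], the vertices can be ordered from $o'$ to $o''$ so that every other vertex has both an earlier and a later neighbour. Orient the edges accordingly, and add one wire entering $o'$ and one leaving $o''$.

A vertex with $a\ge1$ incoming and $b\ge1$ outgoing wires defines the operator $\sum_jw(j)\,e_j^{\otimes b}(e_j^{\otimes a})^T$, of norm at most 1. Compose these operators and the edge matrices in the chosen order, tensoring with the identity on the other wires. The result is a contraction of $\mathbb R^n$ whose $(i,i)$ entry is $\operatorname{val}_i\Gamma$. ∎

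**LEMMA 3.2.—** *Let $\Gamma$ have $r$ edges and no bridge, and let $0<\delta<1$. In $f(r,\delta)n^3$ operations one can compute a vector whose $\ell^1$ distance from $\operatorname{val}\Gamma$ is at most $\delta n$.*

*Proof.* We use induction on $r$. For $r=0$ the value is $w_o$. A connected graph without bridges is built from $\{o\}$ by adding ears, that is, open or closed paths with old endpoints and new interior vertices. Every intermediate graph is connected and has no bridge. Consider the last ear.

If it has an interior vertex $u$, then $u\ne o$ has degree two. Summing over $\tau_u$ replaces its two edges by one edge with a matrix $A\operatorname{diag}(w_u)A'$. If the ear is a loop, we absorb the diagonal of its matrix into the weight of its vertex. In both cases the induction hypothesis applies.

Otherwise the ear is a single edge $e=(v,u)$ with $u\ne v$, and we may suppose $u\ne o$. Write $A_e=A'+A''$, where $A'$ keeps the entries of modulus larger than $\delta/2$.

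Consider first the contribution of $A''$. Multiply $w_o$ by an arbitrary sign vector and sum over all $\tau$. For fixed $\tau_v=j$, the edge $e$ acts only as an additional weight $A''(j,\cdot)$ at $u$. Lemma 3.1, applied to $\Gamma-e$ with root $v$, bounds the sum over the other indices by $\delta/2$. Summing over $j$ and optimizing the signs, we see that the contribution of $A''$ to $\operatorname{val}\Gamma$ has $\ell^1$ norm at most $\delta n/2$.

Each row and column of $A'$ has at most $4/\delta^2$ nonzero entries. Greedy colouring of these entries writes $A'$ as a sum of at most $8/\delta^2$ matrices of the form $(d_j\mathbf 1_{j'=\sigma(j)})_{j,j'}$, with $|d_j|\le1$ and $\sigma$ a permutation. For each of them substitute $\tau_u=\sigma(\tau_v)$. This contracts $e$, permutes the labels at $u$ and multiplies the weight of $v$ by $d$ and by the permuted weight of $u$. We obtain a labelled graph without bridges and with $r-1$ edges. Evaluate each of these graphs with accuracy $\delta^3/16$. ∎

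### Polynomial approximation

Let $\Pi_k$ be the projection on the $k$-th Wiener chaos, and let $T_w=\sum_kw^k\Pi_k$. We use the following theorem of Epperson [11]. For $q\ge2$, in any dimension, $T_w$ is a contraction of complex $L^q$ whenever
$$\Big|\arg\frac{1-w}{1+w}\Big|\le\arccos(1-2/q),\qquad |w|<1.$$
Conformal maps of this region were used for related polynomial inequalities in [12].

**LEMMA 3.3.—** *Given an integer $q\ge2$ and $\delta>0$, one can compute a finite sum $\mathcal M=\sum_{k\ge1}c_k\Pi_k$ with rational coefficients such that $\|\xi-\mathcal M\xi\|_q\le\delta$ for every centered 1-Lipschitz function $\xi$ of a standard Gaussian vector of any dimension.*

*Proof.* For $0<\rho<1$ we have $\|\xi-T_\rho\xi\|_2^2\le(1-\rho)E|\nabla\xi|^2\le1-\rho$. By Gaussian concentration, all moments of $\xi$ have explicit bounds. Since $E|F|^q\le\|F\|_2\|F\|_{2q-2}^{q-1}$, we get $\|\xi-T_\rho\xi\|_q\le\delta/2$ for all $\rho$ above an explicit $\rho_0<1$.

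Define $\varphi$ on the unit disc by
$$\frac{1-\varphi(\zeta)}{1+\varphi(\zeta)}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{1/q}.$$
Its values lie in Epperson's region, because $\pi/(2q)\le\arccos(1-2/q)$. It has rational Taylor coefficients, $\varphi(0)=0$, and $\varphi(x)\to1$ as $x\uparrow1$.

The coefficient $S_j$ of $\zeta^j$ in $T_{\varphi(\zeta)}$ is therefore a rational combination of $\Pi_0,\dots,\Pi_j$. Cauchy's estimate, applied first on polynomials, gives $\|S_j\|_{q\to q}\le1$. Choose a rational $x<1$ with $\varphi(x)\ge\rho_0$. Then $\sum_{j\le d}x^jS_j$ differs from $T_{\varphi(x)}$ by at most $x^{d+1}/(1-x)$ in norm. Take $d$ large and drop the term $\Pi_0$. ∎

### Diagrams

A *diagram* is a labelled graph with $k\ge0$ *legs* $(v_1,l_1),\dots,(v_k,l_k)$, where $v_a$ is a vertex and $l_a\le t$. We require that **every bridge separates the root from at least one leg**. The value of the diagram is the random vector with coordinates
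$$\sum_{\tau_o=i}\Gamma(\tau)\,:\!g_{l_1}(\tau_{v_1})\cdots g_{l_k}(\tau_{v_k})\!:\,,$$
where the colons denote the Wick product. It lies in the $k$-th chaos. A diagram without legs has no bridge, so Lemma 3.2 evaluates it.

Linear combinations of diagrams are preserved by each $\Pi_k$ and by multiplication by diagonal matrices. They are preserved by conditioning on $g_1,\dots,g_l$, which deletes the diagrams having some $l_a>l$. A diagram with at least one leg can be multiplied by a matrix of norm at most 1, by attaching a new root.

These combinations are also closed under coordinatewise products. By Wick's formula, the product of two diagrams is a sum over partial matchings between their legs, where matched legs have equal $l$. In each term the roots are identified, and each matched pair is replaced by an edge carrying the identity. The new edges are not bridges. An old bridge with a matched leg behind it now lies on a cycle. Every other old bridge keeps its legs. Thus every term is a diagram.

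Call a *normal form* the sum of an explicit rational vector and a combination of diagrams with at least one leg. We prove by induction along the circuit:

(∗) *For each term $Z$ and each $\delta>0$, one can compute a normal form $\hat Z$ with $E|Z-\hat Z|^2\le\delta^2n$, in which the number, sizes and coefficients of the diagrams are bounded.*

The remarks above settle every operation except the positive part. Every term of the circuit has a bounded Lipschitz constant as a function of $(g_1,\dots,g_t)$. After scaling, let $Z$ be 1-Lipschitz and let $\delta\le1/2$. Put $\xi_i=Z_i-EZ_i$. Then $\|\xi_i\|_2\le1$ and $Ee^{\xi_i^2/4}\le3$.

The functions $f_c(u)=(c+u)_+-c_+$, $c\in\mathbb R$, form a totally bounded family for the norm $\sup_u|f(u)|e^{-u^2/8}$. A finite net is obtained by truncating and rounding $c$. By the weighted Weierstrass theorem, each $f_c$ is a limit of polynomials in this norm. We can therefore find a finite list of rational polynomials and a rule $c\mapsto P_c$ with values in this list, both depending only on $\delta$, such that
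$$\|f_c(\xi_i)-P_c(\xi_i)\|_2\le\delta\qquad\text{for all }c\text{ and }i.$$

Let $q\ge2$ be an integer at least twice the largest degree in the list. By Hölder's inequality there is $\delta_1>0$ such that $\|Y-\xi_i\|_q\le\delta_1$ implies $\|P_c(Y)-P_c(\xi_i)\|_2\le\delta$. Take $\mathcal M$ from Lemma 3.3 with accuracy $\delta_1/2$. Hypercontractivity gives $\|\mathcal M\|_{2\to q}\le\sum_k|c_k|(q-1)^{k/2}$. So we can choose $\delta_2\le\delta$ with $\delta_2\|\mathcal M\|_{2\to q}\le\delta_1/2$.

Apply (∗) to $Z$ with accuracy $\delta\delta_2$. Let $c$ be the explicit part of $\hat Z$, and put
$$e_i=\|Z_i-\hat Z_i\|_2,\qquad W_i=P_{c_i}(\mathcal M\hat Z_i).$$
The vector $W$ is a combination of diagrams, and $|c_i-EZ_i|\le e_i$. All but $\delta^2n$ indices have $e_i\le\delta_2$. For these indices
$$\|(Z_i)_+-(c_i)_+-W_i\|_2\le3\delta,\qquad \|W_i\|_2\le2. \tag{1}$$

At the other indices $W_i$ may be large, so we remove it where necessary. The vector $(EW_i^2)_i$ is the part without legs of the coordinatewise square of $W$. Lemma 3.2 gives numbers $v_i$ with $\sum_i|v_i-EW_i^2|\le\delta^2n$. Put $\chi_i=\mathbf 1\{v_i\le5\}$.

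At most $2\delta^2n$ indices have $e_i>\delta_2$ or $\chi_i=0$. For every index we have
$$\|(Z_i)_+-(c_i)_+\|_2\le1+e_i,\qquad \chi_iEW_i^2\le5+|v_i-EW_i^2|.$$
Together with (1), this gives
$$\sum_i\|(Z_i)_+-(c_i)_+-\chi_iW_i\|_2^2\le C\delta^2n.$$
Finally, use Lemma 3.2 to replace the diagrams without legs by explicit vectors. After rescaling $\delta$, this proves (∗).

The explicit part of $\hat Z_j$ approximates $EZ_j$. The ratios $E|Z_j|^2/n$ are bounded, so $E(Z_j,Z_{j'})$ is approximated by $E(\hat Z_j,\hat Z_{j'})$. The latter is an explicit scalar product plus the sum of the coordinates of a combination of diagrams without legs, which Lemma 3.2 evaluates.

To control bit lengths, round every explicit vector, when it is produced, to a grid depending only on $t$ and the current accuracy. Bring the input to a common denominator. All other numbers are then values of polynomials of bounded degree in the input and the rounded data. This proves Theorem 2.1. ∎

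## 4. Computation of a maximal entropy

Let $\mathcal F\subset\mathcal E\subset\mathbb R^n$ be nonzero rational subspaces, with orthogonal projections $P_{\mathcal F},P_{\mathcal E}$. Let $B,\Lambda\ge1$ be integers, and let $G$ be a rational positive semidefinite matrix with $\|G\|\le\Lambda$.

Let $\psi:[0,B]^n\to[0,\infty]$ be convex and lower semicontinuous. We assume that, for rational $c$ and $\tau>0$, the minimum and the minimizer of $\psi(b)+|b-c|^2/(2\tau)$ can be approximated in time polynomial in the input and the number of required digits.

For a centered square integrable random vector $Y\in\mathcal E$ put
$$S(Y,b)=h(P_{\mathcal F}Y)-\tfrac12E(Y,GY)-\psi(b),$$
with the entropy taken in $\mathcal F$. Let $S^*$ be the supremum of $S(Y,b)$ over the pairs with $-b\le Y\le B\mathbf 1$ almost surely.

**PROPOSITION 4.1.—** *Suppose $S^*\ge-\Lambda n$, and let $0<\delta<1$. In time $f(B,\Lambda,\delta)$ times a fixed polynomial, one can compute a number $v\ge S^*-\delta n$ with the following property. There exist $b\in[0,B]^n$ and a centered $Y\in\mathcal E$ such that $S(Y,b)\ge v-\delta n$ and*
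$$\sum_jE\operatorname{dist}(Y_j,[-b_j,B])\le\delta n. \tag{2}$$

*Proof.* Choose, in this order, an integer $T\ge B^2/\delta$, an integer $\Lambda'\ge\log(2\pi T)+\Lambda+4$, an integer $\beta\ge2\Lambda'/\delta^2$, and a small $\sigma$ with $1/\sigma$ an integer. Put $L=T/\sigma^2$ and $c_T=\frac12\dim\mathcal F\cdot\log(2\pi T)$.

Consider the Hilbert space of triples $(u,y,b)$ of the following kind. For $l\le L$, $u_l$ is a centered $\mathcal F$-valued $L^2$ function of $g_1,\dots,g_{l-1}$. Next, $y$ is a centered $L^2$ function of $g_1,\dots,g_L$ with values in $\mathcal E\cap\mathcal F^\perp$. Finally, $b\in\mathbb R^n$. Define
$$Y=\sigma\sum_{l\le L}(P_{\mathcal F}g_l+u_l)+y,$$
$$\mathcal J=\frac12\sum_lE|u_l|^2+\frac12E(Y,GY)+\frac\beta2E\Big(|(Y+b)_-|^2+|(Y-B\mathbf 1)_+|^2\Big)+\psi(b),$$
where $\psi=\infty$ outside $[0,B]^n$.

*Lower bound for $\mathcal J$.* The map $(g_l)\mapsto(g_l+u_l)$ is triangular and preserves Lebesgue measure. Hence the relative entropy of $(g_l+u_l)_l$ with respect to $(g_l)_l$ is $\frac12\sum E|u_l|^2$. Relative entropy decreases under the map $(x_l)\mapsto\sigma P_{\mathcal F}\sum x_l$. It follows that $h(P_{\mathcal F}Y)\ge c_T-\frac12\sum E|u_l|^2$, and so
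$$S(Y,b)\ge c_T-\mathcal J. \tag{3}$$

*A point where $\mathcal J$ is small.* Take a pair with $-b\le Y^*\le B\mathbf 1$ and $S(Y^*,b)\ge S^*-\delta n$. Replacing $Y^*$ by its conditional expectation, we may assume that it is a function of $X^*=P_{\mathcal F}Y^*$. The relative entropy of $X^*$ with respect to the Gaussian law of covariance $TI$ on $\mathcal F$ is
$$R=c_T+\frac{E|X^*|^2}{2T}-h(X^*)\le c_T+\delta n-h(X^*)\le\Lambda'n.$$

By Föllmer's theorem [18], on some filtered probability space $X^*=W_T+\int_0^Ta_s\,ds$, where $W$ is a Brownian motion in $\mathcal F$, the drift $a$ is adapted, and $E\int_0^T|a_s|^2ds=2R$. Complete $W$ by an independent Brownian motion in $\mathcal F^\perp$. Let $\sigma g_l$ be its increment over the $l$-th time interval $I_l$ of length $\sigma^2$.

Put $u_1=0$, and let $u_{l+1}$ be $\sigma^{-1}E[\int_{I_l}a_s\,ds\mid g_1,\dots,g_L]$ minus its mean. This depends only on $g_1,\dots,g_l$, and $\sum_{l\le L+1}E|u_l|^2\le2R$.

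The vector $Y^\circ=E[Y^*\mid g_1,\dots,g_L]$ is centered, lies between $-b$ and $B\mathbf 1$, and satisfies $E(Y^\circ,GY^\circ)\le E(Y^*,GY^*)$. With $y=Y^\circ-P_{\mathcal F}Y^\circ$ we get $Y=Y^\circ-\sigma u_{L+1}$. Thus $E|Y-Y^\circ|^2\le2\sigma^2\Lambda'n$. If $\sigma$ is small in terms of the earlier parameters, then at this point
$$\mathcal J\le R+\tfrac12E(Y^*,GY^*)+\psi(b)+\delta n\le c_T-S^*+3\delta n. \tag{4}$$
The squared norm of this point is at most $(2\Lambda'+2B^2)n$.

*Minimization.* The functional $\mathcal J-\psi$ is convex, and its gradient has Lipschitz constant at most $1/\tau:=1+(\Lambda+2\beta)(T+2)$. Run the proximal gradient method from $0$ with step $\tau$. Its $r$-th iterate $x_r$ satisfies $\mathcal J(x_r)\le\mathcal J(x)+\|x\|^2/(2\tau r)$ for every $x$ (see [6]; the proof applies in any Hilbert space). By (4), after a bounded number of steps
$$\mathcal J(x_r)\le c_T-S^*+4\delta n\le\Lambda'n.$$
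All terms of $\mathcal J$ are nonnegative. The choice of $\beta$ and the Cauchy–Schwarz inequality therefore give (2) at $x_r$.

Put $F=GY-\beta(Y+b)_-+\beta(Y-B\mathbf 1)_+$. The components of the gradient in $u_l$, $y$ and $b$ are
$$u_l+\sigma P_{\mathcal F}\big(E[F\mid g_1,\dots,g_{l-1}]-EF\big),\qquad (P_{\mathcal E}-P_{\mathcal F})(F-EF),\qquad -\beta E(Y+b)_-.$$
The proximal map $\mathcal R$ of $\tau\psi$ is 1-Lipschitz and acts only on the deterministic component $b$. Hence the iteration is a circuit of bounded size, and Theorem 2.1 evaluates $\mathcal J-\psi$ at $x_r$.

The last component of $x_r$ has the form $\mathcal R(c)$, where $c$ is a deterministic term of the circuit. We have
$$\psi(\mathcal R(c))=\min_b\Big\{\psi(b)+\frac{|b-c|^2}{2\tau}\Big\}-\frac{|\mathcal R(c)-c|^2}{2\tau}.$$
The right side is locally Lipschitz in $c$ with constant $C(|c|+B\sqrt n)/\tau$. So the approximation of $c$ given by Theorem 2.1 suffices to evaluate it.

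We output $c_T-\mathcal J(x_r)$, computed within $\delta n$. By (3), this proves the proposition once $\delta$ is replaced by $\delta/5$. ∎

The next two lemmas take us from (2) back to hard walls. We use Prékopa's form of the Brunn–Minkowski theorem: marginals of log-concave functions are log-concave. We also use the Gibbs inequality $h(X)+E\log w(X)\le\log\int w$.

**LEMMA 4.2.—** *Let $w(x,\ell)$ be jointly log-concave and integrable in $x$ for each $\ell$. Let $X$ have finite entropy, let $\ell$ be a discrete integrable random vector, and let $\log w(X,\ell)$ be integrable. Then*
$$h(X)+E\log w(X,\ell)\le H(\ell)+\log\int w(x,E\ell)\,dx.$$

*Proof.* We have $h(X)\le H(\ell)+h(X\mid\ell)$. Apply the Gibbs inequality conditionally on $\ell$. Then apply Jensen's inequality to the concave function $\ell\mapsto\log\int w(x,\ell)\,dx$. ∎

A nonnegative integer variable of mean $a$ has entropy at most that of the geometric law, which is $\log(1+a)+a\log(1+1/a)\le2\sqrt a$. A sign adds at most $\min(a,1)\le\sqrt a$. Hence, for every random $\kappa\in\mathbb Z^n$,
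$$H(\kappa)\le3\,(nE|\kappa|_1)^{1/2}. \tag{5}$$

**LEMMA 4.3.—** *Let $Y$ be centered and satisfy (2) with $b\in[0,B]^n$, and let $0<\eta<1$. There is a discrete integrable random vector $\ell\le Y$ with $E\ell\ge-b-2\eta\mathbf 1$ and $H(\ell)\le6n\sqrt{B\delta}/\eta$.*

*Proof.* Put $d_j=\operatorname{dist}(Y_j,[-b_j,B])$. If $Ed_j\le\eta$, take $\kappa_j=\lfloor d_j/\eta\rfloor$ and $\ell_j=-b_j-\eta(\kappa_j+1)$. Otherwise take $\kappa_j=\lfloor Y_j/\eta\rfloor$ and $\ell_j=\eta\kappa_j$. In the second case $E\ell_j\ge-\eta$, because $Y_j$ is centered. In both cases $E|\kappa_j|\le3B\eta^{-2}Ed_j$, and (5) applies. ∎

## 5. Proofs of Theorems 1.1 and 1.2

### Normalization

Let $s_j(x)\ge0$ be the affine inequalities defining $K$, and put $\omega(z)=z-1-\log z$. The analytic center $x^*$ maximizes $\sum_j\log s_j$, so $\sum_js_j(x)/s_j(x^*)=p$ for all $x$. The gap in this maximization at a point $x_0$ therefore equals $\sum_j\omega(s_j(x_0)/s_j(x^*))$.

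Convex programming [15] gives in polynomial time a rational $x_0$ with gap at most $1/(2(p+1)^2)$. Since $\omega(z)\ge(1-z)^2/2$ for $z\le1$, we get $s_j(x_0)\ge\frac p{p+1}s_j(x^*)$ for all $j$. The map $x\mapsto(s_j(x)/s_j(x_0))_j$ thus takes $K$ onto a set
$$Q=\{z\in\mathbf 1+\mathcal E:\ z\ge0\},\qquad\text{with }\ \sum_jz_j\le p+1\ \text{ on }Q. \tag{6}$$
Here $\mathcal E\subset\mathbb R^p$ is a rational subspace of dimension $N$ which meets $\mathbb R_+^p$ only at $0$. Likewise, $\pi K$ is an affine copy of $K_0=P_{\mathcal F}Q$ for a rational subspace $\mathcal F\subset\mathcal E$ of dimension $d$. The Jacobians of these maps are square roots of computable rational numbers. It is therefore enough to treat $Q$ and $K_0$.

We shall twice use Šidák's inequality: a centered Gaussian vector satisfies $\Pr(|X_j|\le a\ \text{for all }j)\ge\prod_j\Pr(|X_j|\le a)$.

### Proof of Theorem 1.1(b)

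Fix $0<\eta<1$. The set $Q-\mathbf 1$ contains $\mathcal E\cap[-1,1]^p$, whose standard Gaussian measure in $\mathcal E$ is at least $e^{-p}$. Projecting on $\mathcal F$ gives $\operatorname{vol}K_0\ge e^{-p}$.

Take an integer $B\ge18/\eta^2$. By (6), and by (5) applied to a uniform law, $Q$ is covered by at most $e^{\eta p}$ cubes of side $B$. For one of them, the part $Q'$ of $Q$ inside it has $\operatorname{vol}P_{\mathcal F}Q'\ge e^{-\eta p}\operatorname{vol}K_0$.

We apply Proposition 4.1 with $n=p$ and $G=0$. Let $\psi(b)=0$ if $b\le z$ for some $z\in Q$, and $\psi(b)=\infty$ otherwise. The required subroutine is a convex quadratic program.

Let $Z\in Q'$ be a measurable lift of a uniform point of $P_{\mathcal F}Q'$. The pair $Y=Z-EZ$, $b=\min(EZ,B\mathbf 1)$ shows that
$$S^*\ge\log\operatorname{vol}K_0-\eta p\ge-2p.$$
So we may take $\Lambda=2$.

Conversely, choose $\delta\le\eta^4/(36B)$, and let $(Y,b)$ be the pair given by the proposition. There is $z\in Q$ with $b\le z$. Take $\ell$ from Lemma 4.3. Apply Lemma 4.2 to $X=P_{\mathcal F}Y$, with $w(\cdot,\ell)$ the indicator of $P_{\mathcal F}\{y\in\mathcal E:y\ge\ell\}$. This gives
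$$h(P_{\mathcal F}Y)\le\eta p+\log\operatorname{vol}P_{\mathcal F}\{y\in\mathcal E:\ y\ge-z-2\eta\mathbf 1\}.$$
The set in braces is $(1+2\eta)(Q-z')$, where $z'=(z+2\eta\mathbf 1)/(1+2\eta)\in Q$. Hence $S(Y,b)\le\log\operatorname{vol}K_0+3\eta p$. The output of the proposition therefore satisfies $|v-\log\operatorname{vol}K_0|\le4\eta p$. ∎

### Proof of Theorem 1.1(a)

Put $m=p-N\ge1$. Let $U$ be the orthogonal projection on $\mathcal E^\perp$, and put $a_j=Ue_j$, so that $\sum_j|a_j|^2=m$. For $x\in\mathcal E^\perp$ let
$$V(x)=\operatorname{vol}_N\{z\ge0:\ U(z-\mathbf 1)=x\}.$$
This function is log-concave, and we must estimate $V(0)$.

**Step 1. Bounds of order $m$.** We need two estimates of the type proved in [4]:
$$\log V(0)\le p+1,\qquad \log V(U(z-\mathbf 1))\ge\sum_j(1+\log z_j)-2m\quad\text{for }0<z\le\tfrac32\mathbf 1. \tag{7}$$

For the first, write $P_{\mathcal E}e_j=\sqrt{c_j}\,u_j$ with unit vectors $u_j$, omitting the indices with $c_j=0$. Then $\sum_jc_ju_ju_j^T$ is the identity of $\mathcal E$. Under this condition, the Brascamp–Lieb inequality in Ball's form [1] states that $\int_{\mathcal E}\prod_jF_j((u_j,y))^{c_j}dy\le\prod_j(\int F_j)^{c_j}$ for $F_j\ge0$. With (6) it gives
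$$V(0)\le e^{p+1}\int_{\mathcal E}\prod_je^{-(1+y_j)}\mathbf 1_{y_j\ge-1}\,dy\le e^{p+1}\prod_jc_j^{c_j/2}\le e^{p+1}.$$

For the second, let $Z$ have independent exponential coordinates with means $z_j$. Then
$$\sum_j(1+\log z_j)=h(Z)\le h(UZ)+E\log V(U(Z-\mathbf 1)).$$
The first term on the right is at most $\frac m2\log(9\pi e/2)\le2m$. Jensen's inequality bounds the second by $\log V(U(z-\mathbf 1))$.

**Step 2. Smoothing at a fixed mean.** Fix a rational $0<\eta\le1/8$ and put $s=\eta^3$. Let $\gamma_s$ be the centered Gaussian density of covariance $sI$ on $\mathcal E^\perp$. For $z\in Q$ with $z>0$ define
$$D(z)=\inf_{\theta\in\mathbb R^p}\log\int_{y\ge-z}e^{(\theta,y)}\gamma_s(Uy)\,dy.$$
These integrals, and the similar ones below, are finite for all $\theta$, because $|Uy|/|y|$ is bounded away from zero on $\mathbb R_+^p$. We claim that
$$D(z)\le\log V(0)\ \text{ for all }z,\qquad D(z^\circ)\ge\log V(0)-12\eta m\ \text{ for some }z^\circ. \tag{8}$$

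For $\theta\in\mathcal E^\perp$ the integral equals $\int V(x)e^{(\theta,x)}\gamma_s(x)\,dx$. Taking $-\theta$ to be a supergradient of $\log V$ at $0$ proves the first inequality.

For the second, let $X$ be a Gaussian vector of covariance $\eta I$ in $\mathcal E^\perp$, conditioned to lie in $[-\frac12,\frac12]^p$. By the inequalities of Šidák and Chebyshev, the condition has probability at least $\prod_j(1-4\eta|a_j|^2)\ge e^{-8\eta m}$. The vector $X$ is symmetric, and polar coordinates show that $E|X|^2\le\eta m$.

Use (7) with $z=\mathbf 1+X$, and the bound $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. This gives $E\log V(X)\ge p-3m$. By concavity and (7),
$$E\log V(\eta X)\ge(1-\eta)\log V(0)+\eta(p-3m)\ge\log V(0)-4\eta m.$$

Given $X$, let $Z$ be uniform in $\{z\ge0:U(z-\mathbf 1)=\eta X\}$. Then $z^\circ=EZ$ is a positive point of $Q$. By the Gibbs inequality for $Z-z^\circ$, the value $D(z^\circ)$ is at least $E\log V(\eta X)$ minus the relative entropy of $\eta X$ with respect to $\gamma_s$. This relative entropy is at most $8\eta m$, which proves (8).

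Put $\Omega(z)=\sum_j\omega(z_j)$. The choice $\theta_j=-1/z_j$ gives
$$D(z)\le\sum_j(1+\log z_j)+\log\gamma_s(0)\le p+1-\Omega(z)+m/s.$$
Since $\log V(0)\ge p-2m$ by (7), we obtain
$$\Omega(z)\le\log V(0)-D(z)+4m/s. \tag{9}$$

**Step 3. The cavity argument.** Let $\lambda\le1$ be a small rational number. Put $n=\min\{p,\lceil m/(s\lambda^2)\rceil\}$, so that $m\le n\le2m/(s\lambda^2)$. Let $I$ be a set of $n$ indices with the largest $|a_j|$. For $j\notin I$ we have $\lambda_j:=|a_j|/\sqrt s\le\lambda$.

Let $\nu_j$ be the law of a centered exponential variable with standard deviation $z_j$. Lebesgue measure on $[-z_j,\infty)$ equals $ez_j\,e^{u/z_j}\nu_j(du)$, and the factor $e^{u/z_j}$ can be absorbed into $\theta_j$. Thus
$$D(z)=\sum_{j\notin I}(1+\log z_j)+\inf_\theta\log\int_{y_I\ge-z_I}e^{(\theta,y)}\gamma_s(Uy)\,dy_I\prod_{j\notin I}\nu_j(dy_j).$$
Let $\tilde D(z)$ be the same expression with every $\nu_j$ replaced by the standard Gaussian law $\gamma$. We make these replacements one at a time.

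Fix $j\notin I$ and all $\theta_i$ with $i\ne j$. Let $e^{-\Phi(u)}$ be the integral over the other variables when $y_j=u$, without the factor $e^{\theta_ju}$. By Prékopa's theorem $\Phi$ is convex.

Differentiation gives $\Phi''=\lambda_j^2-\operatorname{Var}\mathsf h$. Here the cavity field $\mathsf h=(a_j,Uy)/s$ is distributed according to the normalized integrand, so its law is log-concave. Also $|\Phi'''|=|E(\mathsf h-E\mathsf h)^3|$, which for a log-concave variable is at most $C(\operatorname{Var}\mathsf h)^{3/2}$. Hence
$$0\le\Phi''\le\lambda_j^2,\qquad|\Phi'''|\le C\lambda_j^3.$$

Put $\Phi_0(u)=\Phi(u)-\Phi(0)-\Phi'(0)u$, so that $0\le\Phi_0(u)\le\lambda_j^2u^2/2$. For a centered law $\nu$ put
$$\Delta(\nu)=\inf_\theta\log\int e^{\theta u-\Phi_0(u)}\nu(du).$$
Jensen's inequality and the choice $\theta=0$ give
$$-\int\Phi_0\,d\nu\le\Delta(\nu)\le\min\Big\{0,\ -\int\Phi_0\,d\nu+\frac12\int\Phi_0^2\,d\nu\Big\}. \tag{10}$$

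If $z_j\le2$, then (10) and Taylor's formula yield
$$|\Delta(\nu_j)-\Delta(\gamma)|\le C\big(\lambda_j^2|z_j-1|+\lambda_j^3\big).$$

If $z_j>2$, then both $\Delta(\nu_j)$ and $\Delta(\gamma)$ lie in $[-\lambda_jz_j,0]$. This follows from (10), except for the lower bound on $\Delta(\nu_j)$ when $\lambda_jz_j>1$. In that case restrict the integral to $|u|\le1/\lambda_j$, and apply Jensen's inequality for the uniform law on this interval. This gives $\Delta(\nu_j)\ge-\log(e\lambda_jz_j/2)-\frac16\ge-\lambda_jz_j$.

We have $(z-1)^2\le C\omega(z)$ on $(0,2]$ and $z\le C\omega(z)$ on $[2,\infty)$. So in every case
$$|\Delta(\nu_j)-\Delta(\gamma)|\le C\lambda\big(\lambda_j^2+\omega(z_j)\big).$$
This bound is uniform in the other $\theta_i$, so it survives the infimum over them. Summing over $j$ gives $|D(z)-\tilde D(z)|\le C\lambda(m/s+\Omega(z))$.

Choose $\lambda$ so that $C\lambda\le\eta s/5$. By (9),
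$$|D(z)-\tilde D(z)|\le\eta m+\big(\log V(0)-D(z)\big).$$
With (8) this yields
$$\tilde D(z)\le\log V(0)+\eta m\ \text{ for all }z,\qquad\tilde D(z^\circ)\ge\log V(0)-25\eta m. \tag{11}$$
Moreover $\Omega(z^\circ)\le6m/s$ and $z\le2+2\omega(z)$, so
$$\sum_{j\in I}z_j^\circ\le14n/s. \tag{12}$$

Now integrate out the Gaussian variables. Their tilts produce a linear function of $y_I$, which is absorbed into $\theta_I$, and a nonnegative quadratic form in these tilts. So we may set them equal to zero. Put $\Sigma=sI+\sum_{j\notin I}a_ja_j^T$ on $\mathcal E^\perp$, and $G=\big((a_i,\Sigma^{-1}a_{i'})\big)_{i,i'\in I}$. The matrix $G$ is rational and $\|G\|\le1/s$. We obtain
$$\tilde D(z)=\sum_{j\notin I}(1+\log z_j)-\tfrac12\log\det(2\pi\Sigma)+A(z_I),$$
$$A(b)=\inf_{\theta\in\mathbb R^n}\log\int_{y\ge-b}e^{(\theta,y)-(y,Gy)/2}\,dy.$$

**Step 4. Computation of $\sup\tilde D$.** Put $\zeta=\eta s\lambda^2/2$, so that $\zeta n\le\eta m$. We apply Proposition 4.1 with both subspaces equal to $\mathbb R^n$, with the matrix $G$ above, and with
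$$\psi(b)=\inf\Big\{n+1-\sum_{j\notin I}\log z_j:\ z\in Q,\ z_I\ge b\Big\}.$$
This function is convex and lower semicontinuous, and it is nonnegative by (6). Its subroutine minimizes an explicit convex function of $(z,b)$ on a rational polytope, which takes polynomial time [15]. The singularity of the logarithm is avoided by moving slightly towards the point $(\mathbf 1,0)$.

Put $c_0=p+1-\frac12\log\det(2\pi\Sigma)$. We show that $c_0+v$ approximates $\log V(0)$.

*Lower bound.* Since $0$ is interior to the domain of integration, the infimum defining $A(z^\circ_I)$ is attained. The normalized integrand at the minimizer is the law of a centered vector $Y\ge-z_I^\circ$ with $h(Y)-\frac12E(Y,GY)=A(z_I^\circ)$. By (12), $E|Y|_1\le28n/s$.

Let $\ell$ be the point of $B\mathbb Z^n$ nearest to $Y$. Then $|\ell|_1\le2|Y|_1$ and $|E\ell|_\infty\le B/2$. By (5), a bounded choice of $B$ makes $H(\ell)\le\zeta n$. Apply Lemma 4.2 with
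$$w(y,\ell)=e^{(\theta,y)-(y,Gy)/2}\,\mathbf 1\{y\ge-z_I^\circ,\ |y-\ell|_\infty\le B/2\}.$$
With $b=\min(z_I^\circ,B\mathbf 1)$ we get, for every $\theta$,
$$\log\int_{-b\le y\le B\mathbf 1}e^{(\theta,y)-(y,Gy)/2}\,dy\ge A(z_I^\circ)-\zeta n.$$
The value of $\theta$ minimizing the left side again gives a centered law, now supported in the box. Hence
$$c_0+S^*\ge\tilde D(z^\circ)-\zeta n\ge\log V(0)-26\eta m. \tag{13}$$
Since $\log V(0)\ge p-2m$ and $\Sigma\succeq sI$, the hypothesis of Proposition 4.1 holds with $\Lambda=\lceil8/s\rceil$.

*Upper bound.* Take $\delta\le\zeta^4/(36B)$, and let $(Y,b)$ be the pair given by the proposition. Let $z\in Q$ attain $\psi(b)$. Apply Lemma 4.3 with $\zeta$ in place of $\eta$. Then apply Lemma 4.2 with $w=e^{(\theta,y)-(y,Gy)/2}\mathbf 1\{y\ge\ell\}$, and take the infimum over $\theta$. This gives
$$h(Y)-\tfrac12E(Y,GY)\le\zeta n+A(z_I+2\zeta\mathbf 1).$$

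Put $z'=(z+2\zeta\mathbf 1)/(1+2\zeta)$, a positive point of $Q$. Scaling $y$ by $1+2\zeta$ shows that $A(z_I+2\zeta\mathbf 1)\le A(z_I')+2\zeta n$. By concavity of the logarithm and (6),
$$\sum_{j\notin I}\log z'_j\ge\frac1{1+2\zeta}\sum_{j\notin I}\log z_j\ge\sum_{j\notin I}\log z_j-2\zeta(n+1).$$
Therefore, by (11),
$$c_0+S(Y,b)\le\tilde D(z')+7\zeta n\le\log V(0)+8\eta m.$$

Together with (13), this gives $|c_0+v-\log V(0)|\le27\eta m$. All the parameters $s,\lambda,\zeta,B,\Lambda,\delta$ depend only on $\eta$. Taking $\eta\le\varepsilon/28$, and computing $c_0$ and the logarithm of the Jacobian with total error at most $\eta$, completes the proof. ∎

### Proof of Theorem 1.2

Let $\mathcal C$ be the intersection of the half spaces $(\xi^{(\mu)},x)\ge k$, and let $\mathbb B$ be the unit ball. Put $v(r)=\operatorname{vol}(\mathcal C\cap r\mathbb B)/\operatorname{vol}\mathbb B$. Fix a rational $0<c\le e^{-2M}/4$. For $0<\varepsilon<1$ put $\kappa=\varepsilon c$, and let $N\ge1/\kappa$.

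Since $k\ge0$, the fraction of the sphere of radius $r$ lying in $\mathcal C$ is nondecreasing in $r$. As $(1+\kappa)^N-1\ge1$, it follows that
$$v(1)\le\Theta_{N,p}(k)\le v(1+\kappa). \tag{14}$$

The truncated logarithms of the two ends of (14) differ by at most $\varepsilon N$. This is clear if $\mathcal C$ is empty. Otherwise let $x_0$ be its point nearest to the origin.

- If $|x_0|\ge1-c$, then $\mathcal C\cap(1+\kappa)\mathbb B$ lies in the ball of radius $2\sqrt c$ around $x_0$. So $v(1+\kappa)\le e^{-MN}$.
- If $|x_0|<1-c$, the homothety with center $x_0$ and ratio $c/(c+\kappa)$ maps $\mathcal C\cap(1+\kappa)\mathbb B$ into $\mathcal C\cap\mathbb B$. So $v(1+\kappa)\le(1+\varepsilon)^Nv(1)$.

It is thus enough to estimate $\operatorname{vol}(\mathcal C\cap\mathcal P)$ for some polytope $\mathcal P$ with $\mathbb B\subset\mathcal P\subset(1+\kappa)\mathbb B$. We use the binary tree construction of [7]. Put the coordinates of $x$, completed by zeros to a power of two, at the leaves. To each node at height $j\ge1$, whose children carry $u,u'$, attach a new variable $w$ and the inequalities $au+a'u'\le w$. Here $(a,a')$ runs over $O(j^2/\kappa)$ rational points of the unit disc whose convex hull contains the disc of radius $(1+\kappa/(4j^2))^{-1}$. Require the variable at the root to be at most 1.

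This is a bounded system of $O(N/\kappa)$ inequalities. Its projection $\mathcal P$ on the coordinates $x$ has the required inclusions, because $\prod_j(1+\kappa/(4j^2))\le1+\kappa$.

Add the $p$ inequalities of $\mathcal C$. Linear programming detects whether $\mathcal C\cap\mathcal P$ has volume zero, in which case we output $-M$. Otherwise we pass to the affine hull of the lifted polytope and apply Theorem 1.1(b). This gives $\log\operatorname{vol}(\mathcal C\cap\mathcal P)$ within $\varepsilon N$, and hence $\log_{(MN)}\Theta_{N,p}(k)$ within $3\varepsilon N$.

The time is a function of $\alpha,M,\varepsilon$ times a fixed polynomial. Running through $\varepsilon=1/2,1/4,\dots$, subject to $N\ge1/\kappa$ and within a fixed polynomial time budget, proves the theorem. ∎
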